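# Rank-structured QR on colleague matrices with shifts fixed in advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-structured QR iteration for Chebyshev rootfinding can chase a number of bulges proportional to the degree $n$ at once, provided that their shifts are known beforehand. We ask whether the shifts need to depend on the polynomial at all. Let $\Gamma\ge n$ bound the norm, the eigenvalue condition numbers and the inverse eigenvalue gap of the colleague matrix, and let the deflation tolerance $\tau$ be below a fixed negative power of $\Gamma$. We prove that $O(n\log(1/\tau))$ sweeps, the first half with shift $1$ and the second half with shift $-1$, split the matrix into diagonal blocks of size $O(\log\Gamma\log n)$. This holds in floating point arithmetic with $O(\log(1/\tau))$ bits. At the same tolerance, no choice of shifts reaches blocks of size $B$ in fewer than $n/2-B$ sweeps. With probability at least $1-2\epsilon^2$, a random perturbation of relative size $\epsilon$ in two coefficients brings any polynomial within the hypotheses, with $\Gamma$ polynomial in $n/\epsilon$. A polylogarithmic number of adaptive sweeps on the small blocks then completes a backward stable rootfinder with provably nearly quadratic cost and nearly linear parallel time.

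## 1. Introduction

The roots of a polynomial expressed in the Chebyshev basis are usually computed by applying the QR iteration to its colleague matrix [10]. This matrix is Hermitian-plus-rank-one, and so are its QR iterates. Eidelman, Gemignani and Gohberg [8] used this fact to perform a sweep in $O(n)$ operations. The backward error on the polynomial has since been studied by Noferini, Robol and Vandebril [13] and by Casulli and Robol [5], and Serkh and Rokhlin [17] have given a componentwise backward stable variant. The quadratic cost of these methods rests on the experimental observation that $O(n)$ sweeps are enough.

Casulli and Robol also noticed that a structured chasing step touches only a constant number of stored entries, so that different bulges do not interfere. There is room for about $n/3$ of them at a time. The obstacle is the supply of shifts, which are normally computed from the bottom of the matrix once the previous bulges have arrived there. In [5] they come from aggressive early deflation [4], with a window that grows with the number of cores. The same difficulty is familiar from the pipelined unstructured iteration [11, 18].

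This suggests a question that, as far as we know, has not been considered: *can one list of $n\,\mathrm{polylog}(n)$ shifts, written down before seeing the polynomial, do almost all of the work?*

The existing theory gives little reason to expect so. With a constant shift $\sigma$, convergence is governed by ratios $|\lambda_{j+1}-\sigma|/|\lambda_j-\sigma|$ of consecutive eigenvalues [15]. These ratios may be very close or equal to one, and the statement is only asymptotic.

The closest nonasymptotic results are those of Banks, Garza-Vargas and Srivastava [1, 2], whose shifts are recomputed from Ritz values at every iteration. For backward error $\epsilon$ and $\ell=\log(n/\epsilon)$, after a random perturbation of an arbitrary matrix, they use the equivalent of $O(n\ell^2\log^2\ell)$ single shift sweeps and $O(\ell^2\log\ell)$ bits, apart from calls to a small eigensolver [2, Remark 1.6]. Colbrook [6] attains $O(\ell)$ bits with $O(n^3\ell^2)$ operations by spectral divide and conquer. Rootfinders with fewer arithmetic operations are known [14], but they use a number of bits at least proportional to $n$, and we do not compare with them.

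### 1.1. Main contributions

We answer the question positively. Suppose that the norm, the eigenvalue condition numbers and the inverse gap of the colleague matrix are at most $\Gamma\geq n$, and that the deflation tolerance is $\tau\le\Gamma^{-c_0}$, for an absolute constant $c_0$. Then $O(n\log(1/\tau))$ sweeps with shift $1$, followed by as many with shift $-1$, leave blocks of size $O(\log\Gamma\log n)$ (Theorem 4.4). The roots may be complex, and rounding errors are included.

For an arbitrary polynomial, we perturb two coefficients at random and finish the small blocks with a simple adaptive rule. With high probability this gives backward error $O(\epsilon)$ on the coefficients in $O(n\ell+\ell^3\log n)$ sweeps with $O(\ell)$ bits (Theorem 5.3). For Chebyshev rootfinding this improves on the precision in [2], and also on the number of sweeps when $\ell\le n/\log n$. Only $O(\ell^3\log n)$ of the sweeps use shifts that depend on the input.

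Section 6 gives three lower bounds. At our tolerance, every shift strategy needs $n/2-B$ sweeps to reach blocks of size $B$, so adaptivity can save at most a factor $O(\log(1/\tau))$ when $B\le n/4$. For the exact iteration without deflation, a single constant shift needs nearly quadratically many sweeps on $T_n$. In the same setting, no nearly linear list of shifts works for all symmetric tridiagonal matrices satisfying our conditioning hypotheses. The phenomenon therefore depends on the colleague structure.

The proof follows the leading entries of the left eigenvectors. Their evolution in exact arithmetic is classical from the Toda flow [7, 12]. We show that they keep their relative accuracy under rounding and deflation, even when they are exponentially small. We then use Jensen's formula, in the spirit of Erdős and Turán [9], to show that well-conditioned roots of a Chebyshev series cannot crowd together.

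The constants are not optimized, and we report no numerical experiments. In particular, we make no claim about IEEE double precision, or about speed on a few cores.

### 1.2. Notation

Throughout, $n\ge2$ and $\mathrm i=\sqrt{-1}$. We write $\|\cdot\|$ for the Euclidean and spectral norms. For a polynomial, $\|p\|$ is the norm of its vector of Chebyshev coefficients and $\|p\|_\infty$ is its maximum modulus on $[-1,1]$. The principal submatrix of $A$ with indices $a,\dots,b$ is $A_{a:b}$. Empty products and determinants equal one.

The subdiagonal entries of an upper Hessenberg matrix are $\beta_j=A_{j+1,j}$. Those that vanish divide the matrix into irreducible diagonal blocks, which we simply call its *blocks*.

We use the standard floating point model with unit roundoff $\epsilon_m$, without underflow or overflow. The letter $c$ denotes an absolute constant that may change from line to line, and the constants in $O(\cdot)$ are absolute. Given the parameter $\Gamma\ge n$, we write
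$$
X\lesssim Y\iff X\le\Gamma^{c}\,Y .
$$

## 2. Structured QR iteration with fixed shifts

Let $p=\sum_{j=0}^np_jT_j$ be monic, meaning that $p_n=1$. Its colleague matrix is
$$
C=F+e_1v^*,\qquad v^*=-\tfrac12\,[\,p_{n-1},\ \dots,\ p_1,\ \sqrt2\,p_0\,],
$$
where $F$ is symmetric tridiagonal, with zero diagonal and subdiagonal $(\frac12,\dots,\frac12,\frac1{\sqrt2})$. The eigenvalues of $F$ are the roots of $T_n$. The three-term recurrence gives
$$
(zI-C)X(z)=\tfrac12\,p(z)\,e_1,\qquad X(z)=\big[T_{n-1}(z),\dots,T_1(z),\tfrac1{\sqrt2}\big]^T. \tag{2.1}
$$

### 2.1. Hermitian-plus-rank-one sweeps

Every matrix unitarily similar to $C$ satisfies $A-A^*=uv^*-vu^*$, where $u,v$ are the transformed vectors of the rank one term. As in [5, 8], we store $u$, $v$, the diagonal, the subdiagonal and any bulge, and recover the upper triangle from this identity. Of the diagonal we keep only the real part, since the identity determines the imaginary part. The stored data then always represent a matrix that satisfies the identity exactly.

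A *sweep* applies one implicit single shift QR step to every block of size at least two. We use only the following property.

**Assumption 2.1.** A sweep maps $A$ to an upper Hessenberg matrix $A^+$ and preserves the zeros on the subdiagonal. There is a matrix $Q=G_1\cdots G_{n-1}$, where $G_i$ is unitary, acts on the indices $i,i+1$, and is the identity if $\beta_i=0$, such that
$$
\|AQ-QA^+\|\le\delta .
$$
For each block $H$ of size at least two, with shift $\sigma$ and corresponding block $Q_H$ of $Q$, the vector $(H-\sigma I)e_1$ is within $\delta$ of a multiple of $Q_He_1$.

The structured sweep has this property with
$$
\delta\le c\,n\,\big(\|A\|+\|u\|\|v\|+\max|\sigma|\big)\,\epsilon_m, \tag{2.2}
$$
essentially by the analysis in [8]. Indeed, let $G_i$ be the exact rotation determined by the computed pair of entries that it has to reduce. The updated entries of the lower triangle differ from the exact ones by $O((\|A\|+\|u\|\|v\|)\epsilon_m)$. The updated $u$ and $v$ have normwise relative errors $O(\epsilon_m)$. Hence each rotation perturbs the represented matrix by $O((\|A\|+\|u\|\|v\|)\epsilon_m)$ in the Frobenius norm. The first rotation of a block is determined by the rounded vector $(H-\sigma I)e_1$. The initial rounding of $C$ is charged to the first sweep.

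After each sweep we *deflate*: every subdiagonal entry of modulus at most $\tau$ is set to zero. In the structured format this also changes the opposite superdiagonal entry by at most $\tau$. We denote by $A_k$ the matrix after $k$ sweeps and their deflations, with $A_0=C$.

### 2.2. The iteration and its parallel implementation

**Algorithm 1** (fixed shifts). Given $C$, $\tau$ and $K$:

1. Perform $K$ sweeps with shift $1$ on all blocks, deflating after each.
2. Perform $K$ sweeps with shift $-1$ on all blocks, deflating after each.

If $p$ is real, so is the whole computation.

Step $i$ of a sweep applies $G_i$. It touches only its own bulge, the entries $i,i+1$ of $u$, $v$ and the diagonal, and $\beta_{i-1},\beta_i,\beta_{i+1}$. After this step $\beta_{i-1}$ is final and can be tested for deflation, and the last step also tests $\beta_{n-1}$. A bulge disappears at the end of a block, and a new one is introduced at the start of the next.

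Thus steps $i$ and $i'$ of different sweeps share data only if $|i-i'|\le2$. Since no shift has to be computed, step $i$ of sweep $k$ can be executed at time $i+3k$, with exactly the same result as in sequential order. Algorithm 1 therefore takes $O(nK)$ operations and $O(n)$ storage. On a linear array of $n$ processors it takes time $O(n+K)$.

## 3. Stability analysis

Backward stability alone says nothing about the speed of convergence. In this section we identify quantities that control convergence and that the computed iteration updates accurately.

### 3.1. Regular matrices

**Definition 3.1.** An $n\times n$ matrix $A$ is *$\Gamma$-regular* if $n\le\Gamma$, $\|A\|\le\Gamma$, and its eigenvalues are simple, lie at mutual distance at least $1/\Gamma$, and have condition numbers at most $\Gamma$.

The condition number $\kappa(\lambda)$ is the norm of the spectral projector $P_\lambda$. We make the following standing hypotheses, where $c_0$ is a sufficiently large absolute constant:
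$$
C\text{ is }\Gamma\text{-regular},\quad \tau\le\Gamma^{-c_0},\quad \delta\le\tau^4,\quad |\sigma|\le10\,\Gamma,\quad \text{at most }\tau^{-1/2}\text{ sweeps}. \tag{3.1}
$$
We set $L=\log(1/\tau)$. The exponents hidden in $\lesssim$ never depend on $c_0$. By (2.2), the condition on $\delta$ holds if $\epsilon_m\le\tau^5$, so $O(L)$ bits suffice.

Each position is deflated at most once. Hence, for a unitary $Q_k$,
$$
A_k=Q_k^*(C+E_k)Q_k,\qquad\|E_k\|\le k\delta+2n\tau\le3n\tau. \tag{3.2}
$$

The resolvent of a $2\Gamma$-regular matrix has norm $\lesssim1$ on the circles of radius $1/(6\Gamma)$ around its eigenvalues. By the contour integral for the projectors, a perturbation of norm $\eta\le4n\tau$ moves eigenvalues, projectors and suitably chosen unit eigenvectors by $\lesssim\eta$.

In particular, every matrix unitarily similar to $C+E$ with $\|E\|\le4n\tau$ is $2\Gamma$-regular. This covers all the $n\times n$ matrices in the proof of Theorem 3.6. Each root of $p$ is within $\lesssim\tau$ of exactly one eigenvalue of such a matrix. We say that the root *belongs* to the block having that eigenvalue.

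### 3.2. Transmission of the shift

Assumption 2.1 mentions the shift only in the first rotation. The next lemma shows that the shift is carried through the whole block. It is a quantitative form of an observation of Watkins [19]; see also [2, Section 3].

**Lemma 3.2.** *Under (3.1), let $H$ be a block of $A_k$ of size $N\ge2$, and let $\sigma$ and $Q_H$ refer to the next sweep. There is an upper triangular $R$ such that $\|H-\sigma I-Q_HR\|\lesssim\tau^2$.*

*Proof.* Put $M=H-\sigma I$ and $m=\|M\|$, so that $\tau\le m\lesssim1$. Number the indices within the block, and write $Q_H=G_1\cdots G_{N-1}$, with columns $q_j$. Define
$$
w_0=e_1,\qquad w_i=G_1\cdots G_ie_{i+1}=s_iw_{i-1}+\gamma_ie_{i+1},\qquad\alpha_i=w_i^*Mw_{i-1},
$$
where $|s_i|^2+|\gamma_i|^2=1$. The vectors $q_1,\dots,q_i,w_i$ are an orthonormal basis of $\mathrm{span}(e_1,\dots,e_{i+1})$. By Assumption 2.1, $|\alpha_1|\le\delta$.

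Since $A^+$ is Hessenberg, $M$ maps a unit vector in $\mathrm{span}(q_1,\dots,q_{i-1})$ to within $\delta$ of $\mathrm{span}(q_1,\dots,q_i)$, which is orthogonal to $w_i$. Hence
$$
|w_i^*Mb-\alpha_i\,w_{i-1}^*b|\le\delta\qquad\text{for every unit }b\in\mathrm{span}(e_1,\dots,e_i).
$$
The choice $b=e_i$ gives $|w_i^*Me_i|\le|\alpha_i|+\delta$. We also have $w_i^*Me_i=\bar s_iw_{i-1}^*Me_i+\bar\gamma_i\beta_i$, with $|\beta_i|\ge\tau$ and $|\gamma_i|\ge1-|s_i|$. Therefore
$$
\tau\le2m|s_i|+|\alpha_i|+\delta. \tag{3.3}
$$
For $i\ge2$, choose $b=w_{i-2}$. Since $Mw_{i-2}$ is orthogonal to $e_{i+1}$, we obtain
$$
|\bar s_i\alpha_{i-1}-\bar s_{i-1}\alpha_i|\le\delta. \tag{3.4}
$$

Let $\varrho=\tau/(4m)$. Then $N\delta/\varrho^2\lesssim\tau^2$, so this quantity is at most $\tau/4$. We claim that
$$
|s_i|\ge\varrho,\qquad|\alpha_i/s_i|\le i\delta/\varrho^2 .
$$
For $i=1$ this follows from (3.3). If it holds for $i-1$, then (3.4) gives $|\alpha_i|\le i\delta/\varrho^2\le\tau/4$, and (3.3) gives $|s_i|\ge\varrho$. Dividing (3.4) by $|s_is_{i-1}|$ completes the induction.

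Let $R$ be the upper triangular part of $Q_H^*M$. The last column of $M-Q_HR$ vanishes. For $i<N$, its $i$-th column has norm $|w_i^*Me_i|\le|\alpha_i|+\delta\lesssim\tau^2$. ∎

### 3.3. Stability of the weights

Let $\lambda$ be a simple eigenvalue of a Hessenberg matrix $A$, with unit eigenvectors $Ax=\lambda x$ and $y^TA=\lambda y^T$. If $\lambda$ is an eigenvalue of the block $A_{a:b}$, then $x_j=0$ for $j>b$, $y_j=0$ for $j<a$, and $y_a\ne0$.

**Definition 3.3.** The *weight* of $\lambda$ is $\omega_\lambda(A)=|y_a|$, the modulus of the first nonzero entry of $y$. The weight of a root of $p$ is that of the nearby eigenvalue.

A weight can be exponentially small in the size of the block, so normwise perturbation theory does not determine it. We recover it from an index where both eigenvectors are large, an idea taken from twisted factorizations [16].

**Lemma 3.4.** *Let $A$ be Hessenberg and $2\Gamma$-regular, with $\lambda,x,y,a,b$ as above. Some index $i$ satisfies $|x_iy_i|\ge1/(2\Gamma^2)$. Whenever $|x_iy_i|\ge1/(4\Gamma^2)$, we have $a\le i\le b$ and*
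$$
\|(\lambda I-A_{a:i-1})^{-1}\|\lesssim1,\qquad
\omega_\lambda(A)=|y_i|\,\frac{|\beta_a\cdots\beta_{i-1}|}{|\det(\lambda I-A_{a:i-1})|}. \tag{3.5}
$$

*Proof.* The index exists because $|y^Tx|=1/\kappa(\lambda)\ge1/(2\Gamma)$ and $n\le\Gamma$. The supports of $x$ and $y$ force $a\le i\le b$.

Let $g$ be a unit vector supported on $1,\dots,i-1$. Then $(\lambda I-A)g=r+\xi e_i$, with $r$ supported on the same indices. Multiplying by $y^T$ gives $|\xi|\le\|r\|/|y_i|\lesssim\|r\|$.

The reduced resolvent $S=\sum_{\nu\ne\lambda}P_\nu/(\lambda-\nu)$ has norm $\lesssim1$, and $g=\alpha x+S(r+\xi e_i)$ for some scalar $\alpha$. Since $g_i=0$, we get $|\alpha|\lesssim\|r\|/|x_i|\lesssim\|r\|$. Hence $1=\|g\|\lesssim\|r\|$. This bounds the inverse of $\lambda I-A_{1:i-1}$. That matrix is block triangular, so the bound passes to its trailing diagonal block $\lambda I-A_{a:i-1}$.

If $i=a$, the formula for the weight is trivial. Otherwise, columns $a,\dots,i-1$ of the eigenvector equation read
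$$
[y_a,\dots,y_{i-1}]\,(\lambda I-A_{a:i-1})=[0,\dots,0,\ y_i\beta_{i-1}].
$$
The bottom left entry of the inverse is $\beta_a\cdots\beta_{i-2}/\det(\lambda I-A_{a:i-1})$, and the formula follows. ∎

In particular, a root that belongs to a block of $A_k$ of size $N$ satisfies
$$
1\ge\omega_\lambda(A_k)\ge\frac1{4\Gamma^2}\Big(\frac{\tau}{4\Gamma}\Big)^{N-1}\ge\tau^{2N}. \tag{3.6}
$$

**Lemma 3.5.** *Let $A$ and $A'$ be Hessenberg and $2\Gamma$-regular, with $\|A'-A\|\le3\tau$ and $\tau\le\Gamma^{-c_0}$. Suppose that for each $j$ either $\beta_j'=0$ or $|\beta_j/\beta_j'-1|\lesssim\tau$. Let $\lambda,\lambda'$ be corresponding eigenvalues, in blocks that start at rows $a,a'$. Then the block of $\lambda'$ lies within that of $\lambda$, and*
$$
\omega_{\lambda'}(A')=(1+\varepsilon)\,\omega_\lambda(A)\,\frac{|\det(\lambda'I-A'_{a:a'-1})|}{|\beta_a\cdots\beta_{a'-1}|},\qquad|\varepsilon|\lesssim\tau .
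$$

*Proof.* The hypothesis implies that the blocks of $A'$ refine those of $A$. Choose $i$ with $|x_iy_i|\ge1/(2\Gamma^2)$. The eigenvectors move by $\lesssim\tau$, so Lemma 3.4 applies to both matrices with this $i$. Both blocks contain $i$, which proves the inclusion.

Compare the two instances of (3.5). The factors $|y_i|$ and $|\beta_{a'}\cdots\beta_{i-1}|$ have relative changes $\lesssim\tau$. By the bound on the inverse in (3.5), the determinant $\det(\lambda I-A_{a:i-1})$ agrees, up to a relative error $\lesssim\tau$, with
$$
\det(\lambda'I-A'_{a:i-1})=\det(\lambda'I-A'_{a:a'-1})\,\det(\lambda'I-A'_{a':i-1}).
$$
Dividing one instance by the other gives the result. ∎

We can now follow the weights through the whole iteration. The sum in the next statement is the analogue of the scattering shift in the Toda lattice [12].

**Theorem 3.6.** *Assume (3.1). Let $k_0\le k_1$, and let the roots $\lambda\ne\mu$ belong to the same block of $A_{k_1}$. Let $s(z)=\prod_{k_0<k\le k_1}(z-\sigma_k)$, where $\sigma_k$ is the shift applied to their block in sweep $k$. Suppose that these shifts are at distance at least $1/(2\Gamma)$ from $\lambda$ and $\mu$. Let $\mathcal U$ be the set of roots that share their block in $A_{k_0}$ and belong to a block above theirs in $A_{k_1}$. Then*
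$$
\log\frac{\omega_\lambda(A_{k_1})}{\omega_\mu(A_{k_1})}
=\log\frac{\omega_\lambda(A_{k_0})}{\omega_\mu(A_{k_0})}
+\log\Big|\frac{s(\lambda)}{s(\mu)}\Big|
+\sum_{\nu\in\mathcal U}\log\Big|\frac{\lambda-\nu}{\mu-\nu}\Big|+\varepsilon,\qquad|\varepsilon|\le1 .
$$

*Proof.* We divide the passage from $A_k$ to $A_{k+1}$ into three moves. In each move the blocks can only be refined, and every root stays within its former block. Thus $\lambda$ and $\mu$ share a block at all earlier times. Let $a$ be the first row of that block in $A_k$, and let $\sigma$ be its shift.

First, replace each block $H$ of size at least two by the Hessenberg matrix $Q_HR+\sigma I$ given by Lemma 3.2 for that block and its shift. Call the result $\tilde A$. The change is $\lesssim\tau^2$, while the nonzero subdiagonal entries exceed $\tau$. By Lemma 3.5, the blocks are unchanged and the weights have relative changes $\lesssim\tau$.

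Second, let $\hat A=Q^*\tilde AQ$. This matrix is Hessenberg, since $Q_HR$ is replaced by $RQ_H$. If $\tilde y$ is the unit left eigenvector of $\tilde A$ for the eigenvalue $\tilde\lambda$ near $\lambda$, then that of $\hat A$ is $\hat y^T=\tilde y^TQ$. Both vanish above row $a$, and column $a$ of the eigenvector equation gives
$$
(\tilde\lambda-\sigma)\,\tilde y_a=R_{11}\,\hat y_a .
$$
The left side is nonzero. Hence the block of $\lambda$ still starts at row $a$, and its weight is multiplied by $|\tilde\lambda-\sigma|/|R_{11}|$. The same holds for $\mu$, with the same $R_{11}$.

Third, pass from $\hat A$ to $A_{k+1}$. We have $\|\hat A-A^+\|\lesssim\tau^2$ and $\|A^+-A_{k+1}\|\le2\tau$. The nonzero subdiagonal entries of $A_{k+1}$ exceed $\tau$ and equal those of $A^+$. Thus Lemma 3.5 applies. Its denominator is common to $\lambda$ and $\mu$, and its determinant is the product of $\lambda'-\nu'$ over the eigenvalues $\nu'$ just split off above.

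Replacing eigenvalues by the nearby roots in all these factors causes a relative error $\lesssim\tau$ per sweep. After at most $\tau^{-1/2}$ sweeps, the total error in the logarithm is $\lesssim\tau^{1/2}$, and hence at most one. ∎

## 4. Convergence on colleague matrices

By (3.6), the logarithms of the weights in a block of size $N$ differ by at most $2NL$. By Theorem 3.6, a constant shift drives them apart at a steady rate. A large block can therefore survive only if many roots are close together. We now show that the colleague structure excludes this.

### 4.1. Distribution of the roots

Write each root as $\lambda=\cos\theta_\lambda$, where $\theta_\lambda=\varphi_\lambda+\mathrm it_\lambda$ and $0\le\varphi_\lambda\le\pi$. We shall use the identities
$$
|\cos\theta-\cos\theta'|=2\,\Big|\sin\frac{\theta-\theta'}2\,\sin\frac{\theta+\theta'}2\Big|,\qquad
|\sin\zeta|^2=\sin^2\operatorname{Re}\zeta+\sinh^2\operatorname{Im}\zeta. \tag{4.1}
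$$
The second implies $|\sin\zeta|\ge\frac2\pi\operatorname{dist}(\zeta,\pi\mathbb Z)$.

For a simple root $\lambda$, let $f_\lambda(z)=p(z)/(z-\lambda)=y^TX(z)$. Then $y_1=2$, and (2.1) shows that $X(\lambda)$ and $y$ are right and left eigenvectors of $C$. Hence
$$
\kappa(\lambda)=\|X(\lambda)\|\,\|y\|/|p'(\lambda)|. \tag{4.2}
$$
With $t=\operatorname{Im}\theta$, we have
$$
\tfrac13e^{(n-1)|t|}\le\|X(\cos\theta)\|\le\sqrt n\,e^{(n-1)|t|}. \tag{4.3}
$$
For the lower bound, the first and last entries of $X$ give $\|X\|^2\ge\sinh^2((n-1)t)+\frac12\ge\frac12\cosh^2((n-1)t)$.

If $g$ has degree at most $n$ and $g(\lambda)=0$, then
$$
\|g/(z-\lambda)\|_\infty\le8n^2\|g\|_\infty. \tag{4.4}
$$
Indeed, by Markov's inequality the modulus of the quotient is at least half its maximum on an interval of length $1/(2n^2)$. This interval contains a point at distance at least $1/(4n^2)$ from $\lambda$.

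Since $\|y\|^2=\frac2\pi\int_0^\pi|f_\lambda(\cos\varphi)|^2d\varphi$, it follows that
$$
\|y\|\le16\,n^{5/2}\|p\|. \tag{4.5}
$$
If $C$ is $\Gamma$-regular, then $\|p\|\le1+2\|v\|\le4\Gamma$. The initial weights $\omega_\lambda(C)=2/\|y\|$ therefore lie between $\Gamma^{-c}$ and $1$.

**Lemma 4.1.** *For every monic $p$ we have $\sum_\lambda|t_\lambda|\le\log(2\|p\|)$. If $\lambda$ is a simple root and $Z_\lambda$ is the multiset of points $\pm\theta_\nu+2\pi j$, with $\nu\ne\lambda$ a root and $j\in\mathbb Z$, then for every $\rho>0$*
$$
\sum_{\theta\in Z_\lambda}\log^+\frac{\rho}{|\theta-\theta_\lambda|}\le\log\big(3\sqrt n\,\kappa(\lambda)\big)+n\rho. \tag{4.6}
$$
*The term $n\rho$ can be omitted when $\rho\le|t_\lambda|$.*

*Proof.* The polynomial $2w^np((w+w^{-1})/2)$ has leading coefficient one and roots $e^{\pm\mathrm i\theta_\lambda}$. Its Mahler measure is $\exp\sum|t_\lambda|$. By Landau's inequality this is at most the Euclidean norm of its monomial coefficients, which is at most $2\|p\|$.

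The entire function $g(\theta)=f_\lambda(\cos\theta)$ has zero multiset $Z_\lambda$, and $g(\theta_\lambda)=p'(\lambda)$. By (4.2) and (4.3),
$$
\log|g(\theta)/g(\theta_\lambda)|\le\log\big(3\sqrt n\,\kappa(\lambda)\big)+(n-1)\big(|\operatorname{Im}\theta|-|t_\lambda|\big).
$$
Apply Jensen's formula on the circle $|\theta-\theta_\lambda|=\rho$. The mean of $|\operatorname{Im}\theta|-|t_\lambda|$ on this circle is at most $\rho$, and it vanishes when $\rho\le|t_\lambda|$. ∎

The first consequence is that a cone with its vertex on the real axis contains few roots.

**Lemma 4.2.** *Let $C$ be $\Gamma$-regular, let $h\ge1/n$, and let $c'$ be an absolute constant. Let $\mathcal R$ be a set of roots with $|t_\lambda|\le1$ and*
$$
|\theta_\lambda-\theta_\mu|\le c'(|t_\lambda|+|t_\mu|+h)\qquad\text{for all }\lambda,\mu\in\mathcal R .
$$
*Then $\#\mathcal R=O(nh+\log\Gamma\log n)$.*

*Proof.* Distances here are measured between the points $\theta_\lambda$. The elements with $|t_\lambda|\le h$ are within $3c'h$ of any one of them. By (4.6) with $\rho=3ec'h$, there are $O(\log\Gamma+nh)$ of these.

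For $\rho=2^jh<1$, the elements with $\rho<|t_\lambda|\le2\rho$ form a set of diameter at most $5c'\rho$. A maximal $\rho/3$-separated subset of it has $O(1)$ elements. By (4.6) without the last term, each of these has $O(\log\Gamma)$ roots within distance $\rho/3$. There are $O(\log n)$ values of $j\geq0$ to consider. ∎

The second consequence controls the sum in Theorem 3.6.

**Lemma 4.3.** *Let $C$ be $\Gamma$-regular, let $\lambda\ne\mu$ be roots with $|t_\lambda|,|t_\mu|\le1$, and put $\Delta=|\theta_\lambda-\theta_\mu|$. Then*
$$
\sum_{\nu\ne\lambda,\mu}\bigg|\log\Big|\frac{\mu-\nu}{\lambda-\nu}\Big|\bigg|=O(\log\Gamma+n\Delta\log n).
$$

*Proof.* By symmetry it suffices to bound the sum of the positive parts. Note that $\Delta\le4$. For $|\gamma|\le2$,
$$
\Big|\frac{\sin(\alpha+\gamma)}{\sin\alpha}\Big|=|\cos\gamma+\cot\alpha\sin\gamma|\le1+c|\gamma|\Big(1+\frac1{|\sin\alpha|}\Big).
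$$
By (4.1), the ratio $|\mu-\nu|/|\lambda-\nu|$ is a product of two such factors, one for each sign, with $\gamma=(\theta_\mu-\theta_\lambda)/2$. Each is at most $1+c\Delta/\min(\rho,1)$, where $\rho$ is the distance from $\theta_\lambda$ to $\pm\theta_\nu+2\pi\mathbb Z$.

Set $D=\max(c\Delta,1/n)$. The sum of the positive parts is then at most
$$
2nD+\sum_{\theta\in Z_\lambda,\ |\theta-\theta_\lambda|\le1}\log\Big(1+\frac D{|\theta-\theta_\lambda|}\Big).
$$
The points within distance $D$ contribute $O(\log\Gamma+nD)$, by (4.6) with $\rho=2D$. Also by (4.6), there are $O(\log\Gamma+2^jnD)$ points at distance between $2^jD$ and $2^{j+1}D$, and each contributes at most $2^{-j}$. Summing over $0\le j\le\log_2n$ gives $O(\log\Gamma+nD\log n)$. This is the claimed bound, since $\log n\le\log\Gamma$. ∎

### 4.2. Splitting into small blocks

**Theorem 4.4.** *There are absolute constants $c_0,c_1,c_2$ with the following property. Let the colleague matrix $C$ be $\Gamma$-regular, and let $\tau\le\Gamma^{-c_0}$. Run Algorithm 1 with*
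$$
K=\lceil c_1n\log(1/\tau)\rceil ,
$$
*using sweeps that satisfy Assumption 2.1 with $\delta\le\tau^4$, for instance structured sweeps with $\epsilon_m\le\tau^5$. The result is unitarily similar to $C+E$ with $\|E\|\le3n\tau$, and all its blocks have size at most $c_2\log\Gamma\log n$.*

*Proof.* We choose $c_1$ below, independently of $c_0$, and then take $c_0$ large enough that $2K\le\tau^{-1/2}$. Thus (3.1) holds, and the bound on $E$ is (3.2).

Call a root *ordinary* if $|t_\lambda|\le1/5$ and it is at distance at least $1/(2\Gamma)$ from both $1$ and $-1$. By Lemma 4.1 and the separation of the roots, at most $5\log(2\|p\|)+2=O(\log\Gamma)$ roots are not ordinary.

Let $k\in\{K,2K\}$, and consider a block of $A_k$ of size $N$. Define
$$
\zeta_\lambda=\begin{cases}\theta_\lambda/2&\text{if }k=K,\\ \pi-\theta_\lambda&\text{if }k=2K,\end{cases}
\qquad r_\lambda=|\sin\zeta_\lambda| .
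$$
The shift polynomial is $(z-1)^K$ in the first case and $(z^2-1)^K$ in the second. In both cases, $|s(\lambda)/s(\mu)|=(r_\lambda/r_\mu)^{2K}$.

Let $\lambda\neq\mu$ be ordinary roots of the block, and put $\Delta=|\theta_\lambda-\theta_\mu|$. Apply Theorem 3.6 with $k_0=0$. Bound the final weights by (3.6), the initial weights by (4.5), and the sum by Lemma 4.3. This gives
$$
2K\,|\log(r_\lambda/r_\mu)|\le2NL+O(\log\Gamma+n\Delta\log n).
$$
Since $L\ge\log\Gamma\ge\log n$, we conclude that
$$
|\log(r_\lambda/r_\mu)|\le\frac c{c_1}\Big(\frac Nn+\Delta\Big). \tag{4.7}
$$

*Claim. If every ordinary root of the block satisfies $0\le\operatorname{Re}\zeta_\lambda\le\arcsin0.9$, then $N=O(\log\Gamma\log n)$.*

For such roots, (4.1) gives $r_\lambda\le1$ and $|r_\lambda-\sin\operatorname{Re}\zeta_\lambda|\le2|t_\lambda|$. The derivative of the sine exceeds $0.4$ on the stated interval, and $|r_\lambda-r_\mu|\le|\log(r_\lambda/r_\mu)|$. Hence
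$$
\Delta\le c\,\big(|t_\lambda|+|t_\mu|+|\log(r_\lambda/r_\mu)|\big).
$$
Insert (4.7). For large $c_1$, the resulting term in $\Delta$ is absorbed by the left side, and
$$
\Delta\le c'(|t_\lambda|+|t_\mu|+h),\qquad h=\frac N{c_1n}+\frac1n,
$$
with $c'$ independent of $c_1$. By Lemma 4.2, counting also the roots that are not ordinary,
$$
N\le c\,(N/c_1+\log\Gamma\log n).
$$
For $c_1\ge2c$ the claim follows.

Now consider a block of $A_K$. Suppose that it contains an ordinary root $\lambda$ with $\varphi_\lambda\le2\pi/3$. Then $r_\lambda^2\le\frac34+\sinh^2\frac1{10}$, so $r_\lambda<0.88$. Since $N/n+\Delta\le5$, inequality (4.7) with large $c_1$ gives $r_\mu\le0.9$ for every ordinary root $\mu$ of the block. As $\operatorname{Re}\zeta_\mu\in[0,\pi/2]$ and $\sin\operatorname{Re}\zeta_\mu\le r_\mu$, the claim applies with $k=K$. Later sweeps can only split this block further.

Otherwise, all ordinary roots of the block have $\varphi_\lambda>2\pi/3$. In every block of $A_{2K}$ contained in it, the ordinary roots then satisfy $0\le\pi-\varphi_\lambda<\pi/3<\arcsin0.9$. The claim applies with $k=2K$. ∎

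## 5. Rootfinding for arbitrary polynomials

Two more ingredients turn Theorem 4.4 into a complete rootfinder: a way to finish the small blocks, and a way to enforce regularity.

### 5.1. The remaining blocks

Let $B=\lceil c_2\log\Gamma\log n\rceil$ and $K'=\lceil204\,BL\rceil$.

**Algorithm 2** (local shifts). For $r=2\Gamma,\Gamma,\Gamma/2,\dots$, as long as $r\ge1/\Gamma$, perform the following round on each block of size at least two. Blocks created during a round keep the shifts of their parent until the round ends.

1. Compute the mean $m$ of the diagonal entries of the block.
2. Perform $K'$ sweeps with shift $m+3r$, and then $K'$ with shift $m+3\mathrm ir$, deflating after each.

**Lemma 5.1.** *Under the hypotheses of Theorem 4.4, Algorithm 2 reduces the output of Algorithm 1 to triangular form in $O(BL\log\Gamma)$ sweeps.*

*Proof.* The number of sweeps is $\lesssim L$, so it respects (3.1) for large $c_0$. We show by induction that, at the start of the round with parameter $r$, the roots of each block have mutual distances at most $r$. This is clear for $r=2\Gamma$.

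The computed mean is within $\lesssim\tau$ of the mean of the roots of the block. Hence, for $z$ in their convex hull, each shift satisfies
$$
\sigma-z=3r\xi+\eta,\qquad\xi\in\{1,\mathrm i\},\quad|\eta|\le1.1\,r .
$$
In particular, $1.9r\le|\sigma-z|\le4.1r$ and $|\sigma|\le10\Gamma$.

Let $\lambda\ne\mu$ share a block at the end of the round. Apply Theorem 3.6 to either half of the round, using (3.6) at both ends and the bound $\log(2\Gamma^2)$ for each term of the sum. We get
$$
K'\,\bigg|\log\Big|\frac{\lambda-\sigma}{\mu-\sigma}\Big|\bigg|\le4BL+B\log(2\Gamma^2)+1\le6BL .
$$
Therefore $\big||\lambda-\sigma|^2-|\mu-\sigma|^2\big|\le\frac2{34}(4.1r)^2\le r^2$ for both shifts.

With $z=(\lambda+\mu)/2$, the left side equals $2\,|\operatorname{Re}((\lambda-\mu)\overline{(\sigma-z)})|$. For one of the two shifts this is at least $2(3/\sqrt2-1.1)\,r\,|\lambda-\mu|\ge2r|\lambda-\mu|$. Hence $|\lambda-\mu|\le r/2$, which completes the induction. After the last round these distances would be below $1/\Gamma$, so every block has size one. ∎

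### 5.2. Perturbing two coefficients

The next proof adapts the area argument of Banks, Kulkarni, Mukherjee and Srivastava [3] to a perturbation that preserves the colleague form.

**Lemma 5.2.** *Let $p$ have degree at most $n$ and $\|p\|=1$, and let $0<\epsilon\le1/2$. Let $\xi_1,\xi_2$ be independent and uniform in the complex disc of radius $\epsilon$ centered at zero. With probability at least $1-2\epsilon^2$, the polynomial $\tilde p=p+\xi_1T_n+\xi_2T_{n-1}$ has $|\tilde p_n|\ge\epsilon^2$, and the colleague matrix of $\tilde p/\tilde p_n$ is $(n/\epsilon)^c$-regular.*

*Proof.* Except with probability at most $\epsilon^2$, we have $|\tilde p_n|\ge\epsilon^2$. The norm of the colleague matrix is then at most $R_0=2/\epsilon^2$. The roots are almost surely simple. Indeed, the discriminant is a polynomial in $\xi_1$, and it is not identically zero because $T_n$ has simple roots.

Fix $\xi_2$ and put $\Psi=-(p+\xi_2T_{n-1})/T_n$. The roots of $\tilde p$ with $T_n(\lambda)\ne0$ solve $\Psi(\lambda)=\xi_1$, and at these roots $\Psi'(\lambda)=-\tilde p'(\lambda)/T_n(\lambda)$. The change of variables $\xi_1=\Psi(\lambda)$ gives
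$$
\int_{\mathbb C}\ \sum_{|\lambda|\le R_0}\Big|\frac{T_n(\lambda)}{\tilde p'(\lambda)}\Big|^2\,d\,\mathrm{area}(\xi_1)\le\pi R_0^2 .
$$
Exchanging the roles of the two variables and adding, we obtain
$$
\mathbb E\sum_{|\lambda|\le R_0}\frac{|T_n(\lambda)|^2+|T_{n-1}(\lambda)|^2}{|\tilde p'(\lambda)|^2}\le\frac{2R_0^2}{\epsilon^2}.
$$
Except with probability at most $\epsilon^2$, the sum is therefore at most $2R_0^2/\epsilon^4$.

Next, $\|X(\lambda)\|\le c\,n^{3/2}\max(|T_n(\lambda)|,|T_{n-1}(\lambda)|)$. If $(n-1)|t_\lambda|\ge1$, this follows from (4.3) and $|T_{n-1}(\lambda)|\ge\sinh((n-1)|t_\lambda|)$. Otherwise $\|X(\lambda)\|\le e\sqrt n$. In that case we use the identity $T_{n-1}U_{n-1}-T_nU_{n-2}=1$, where the Chebyshev polynomials of the second kind satisfy
$$
|U_j(\cos\theta)|\le(j+1)\,e^{j|\operatorname{Im}\theta|}. \tag{5.1}
$$

Now (4.2) and (4.5) give $\kappa(\lambda)\le(n/\epsilon)^c$ for every root. By (4.6) with $\rho=1/n$, the distance from $\theta_\lambda$ to $Z_\lambda$ is at least $1/(3e\,n^{3/2}\kappa(\lambda))$. By (4.1), the roots are then at mutual distance at least $(n/\epsilon)^{-c}$. ∎

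**Theorem 5.3.** *Let $p\ne0$ have degree at most $n$, let $0<\epsilon\le1/2$, and put $\ell=\log(n/\epsilon)$. Normalize and perturb $p$ as in Lemma 5.2. Run Algorithms 1 and 2 with $\Gamma=(n/\epsilon)^c$ from that lemma, $\tau=\Gamma^{-c_0}$ and $\epsilon_m\le\tau^5$, which requires $O(\ell)$ bits. With probability at least $1-2\epsilon^2$, the diagonal entries of the result are the roots of a polynomial $\hat p$ of degree $n$ with*
$$
\|\hat p-p\|\le2\epsilon\|p\| .
$$
*The method uses $O(n\ell)$ sweeps with fixed shifts and $O(\ell^3\log n)$ further sweeps. It takes $O(n^2\ell+n\ell^3\log n)$ operations and $O(n)$ storage, and time $O(n\ell+\ell^3\log n)$ on a linear array of $n$ processors.*

*Proof.* Take $\|p\|=1$ and assume the event of Lemma 5.2. Rounding the data, including $\xi_1$ and $\xi_2$, changes the colleague matrix by $\lesssim\epsilon_m$, which is charged to the first sweep. By Theorem 4.4, Lemma 5.1 and (3.2), the final matrix is triangular, and its diagonal entries $\hat\lambda$ are within $\lesssim\tau$ of the roots of $\tilde p$.

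Replace the roots of $\tilde p$ by the computed ones, one at a time. Each replacement adds $(\lambda-\hat\lambda)\,g/(z-\lambda)$ to the current polynomial $g$. By (4.4), this is a relative change $\lesssim\tau$ in the maximum norm. Hence $\|\hat p-\tilde p\|\lesssim\tau$, which is at most $\epsilon/2$ for large $c_0$. Also $\|\tilde p-p\|\le\sqrt2\,\epsilon$.

The costs follow from Section 2.2. The sweeps in a round of Algorithm 2 are pipelined in the same way, and the means take $O(B)$ parallel time per round. ∎

## 6. Lower bounds on the number of sweeps

### 6.1. Arbitrary shifts

The following bound holds for each polynomial separately, even if the roots are known in advance.

**Theorem 6.1.** *Let $C$ be the colleague matrix of a monic $p$, and let $\|E\|\le\eta$ with $0<\eta\le1/(2n^3)$. Let $Q$ be a product of $k$ unitary upper Hessenberg matrices. If $Q^*(C+E)Q$ is block upper triangular with diagonal blocks of size at most $B$, then*
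$$
k\ \ge\ n-B-n\,\frac{\log(15n^2\|p\|)}{\log\big(1/(2n^2\eta)\big)} .
$$

*Proof.* We may assume $k<n-B$. Some diagonal block then ends at an index $j$ with $n-k-B\le j\le n-k-1$. The first $j$ columns of $Q$ span an invariant subspace of $C+E$. Since $Q$ has lower bandwidth at most $k$, every vector in this subspace has last entry zero.

Let $\lambda=\cos(\varphi+\mathrm it)$ be one of the $j$ eigenvalues on this subspace, with unit eigenvector $b$ in it. Put $r=(C-\lambda I)b$, so that $\|r\|\le\eta$. Rows $n,n-1,\dots,2$ of this equation form a three-term recurrence starting from $b_n=0$, whose solution is
$$
b_{n-i}=\sqrt2\,r_nU_{i-1}(\lambda)+2\sum_{m=1}^{i-1}r_{n-m}U_{i-1-m}(\lambda),\qquad1\le i\le n-1 .
$$
By (5.1), $1=\|b\|\le2n^2\eta\,e^{n|t|}$. Thus each of these $j$ eigenvalues has $n|t|\ge\log(1/(2n^2\eta))$.

We now bound $\sum|t|$ over all eigenvalues of $C+E$. On the ellipse $z=\cos(\psi+\mathrm i/n)$, $0\le\psi\le2\pi$, we have $\|(zI-F)^{-1}\|\le2n^2$ by (4.1). The matrix $Y=(zI-F)^{-1}(e_1v^*+E)$ has largest singular value at most $2n^2(\|p\|/\sqrt2+\eta)$, and its other singular values are at most $1/n$. Hence
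$$
\Big|\frac{\det(zI-C-E)}{\det(zI-F)}\Big|=|\det(I-Y)|\le2e\,n^2\|p\| .
$$
The mean of $\log|z-\lambda|$ over $\psi$ is $\max(1/n,|t|)-\log2$, and the eigenvalues of $F$ have $t=0$. Averaging the logarithm of the last inequality gives
$$
\sum|t|\le1+\log(2e\,n^2\|p\|)\le\log(15n^2\|p\|).
$$
Therefore $j\log(1/(2n^2\eta))\le n\log(15n^2\|p\|)$. Since $k\ge n-B-j$, the result follows. ∎

Under the hypotheses of Theorem 4.4 we can take $\eta=3n\tau$, and the bound becomes $k\ge n/2-B$ for large $c_0$. A layer of disjoint rotations on adjacent indices is also a unitary Hessenberg matrix. The same bound therefore applies to the parallel time of any reduction by such rotations.

### 6.2. Two shifts and the colleague structure are both needed

**Proposition 6.2.** *Consider the QR iteration in exact arithmetic and without deflation.*

*(i) Start from $F$, the colleague matrix of $T_n$, and use any constant shift $\sigma\in\mathbb C$. If $1\le j\le B\le n/4-1$, then after $k$ sweeps*
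$$
|\beta_j|\ge2n^{-7/2}\exp\big(-14k(B+1)^2/n^2\big).
$$

*(ii) For every list of $k\geq1$ shifts there is a real symmetric tridiagonal matrix that is $k^2n^2$-regular and whose first $k$ iterates have $|\beta_j|\ge\frac14k^{-2}n^{-7/2}$ for all $j$.*

*Proof.* Let $H$ be Hermitian tridiagonal with eigenvalue gaps at least $g$. Suppose that $j+1$ of its unit eigenvectors have first entry of modulus at least $w$. One of the corresponding eigenvalues is at distance at least $g/2$ from the spectrum of $H_{1:j}$. The first $j$ rows of its eigenvector equation then give
$$
|\beta_j|\ge gw/2. \tag{6.1}
$$

The eigenvalues of $F$ are $\lambda_i=\cos\varphi_i$, with $\varphi_i=(2i-1)\pi/(2n)$, and their gaps are at least $4/n^2$. The first entries of the unit eigenvectors have modulus $\sqrt{2/n}\,\sin\varphi_i\ge n^{-3/2}$. Sweeps with shift polynomial $s$ multiply these moduli by
$$
\frac{|s(\lambda_i)|}{\|s(F)e_1\|}\ge\frac{|s(\lambda_i)|}{\max_m|s(\lambda_m)|}.
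$$

For (i), assume by symmetry that $\operatorname{Re}\sigma\le0$. Then $|\lambda_i-\sigma|$ is largest at $i=1$, where it is at least $1/\sqrt2$. For $i\le B+1$,
$$
\frac{|\lambda_i-\sigma|}{|\lambda_1-\sigma|}\ge1-\frac{7i^2}{n^2}\ge\exp\big(-14(B+1)^2/n^2\big).
$$
The claim follows from (6.1).

For (ii), one of the $k+1$ points $-1+2m/k$, $0\le m\le k$, is at distance at least $1/k$ from all the shifts. Call it $x_0$, and take the matrix $x_0I+F/(4k^2)$. It has the eigenvectors of $F$, and its gaps are at least $1/(k^2n^2)$. For every initial segment of the list, the minimum of $|s|$ on its spectrum is at least $(1-1/(2k))^k\ge1/2$ times the maximum. Again (6.1) gives the claim. ∎

For $\tau\le n^{-7}$, part (i) shows that one constant shift needs $\Omega(n^2\log(1/\tau)/B^2)$ sweeps before any of the first $B$ subdiagonal entries falls below $\tau$. Part (ii), with $k=n^2$ and $\Gamma=n^6$, shows that the conclusion of Theorem 4.4 fails for $\Gamma$-regular tridiagonal matrices when $n$ is large, whatever list of $O(n\log n)$ shifts is used.

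## 7. Conclusions

For a $\Gamma$-regular colleague matrix and a sufficiently small deflation tolerance, almost all of the structured QR iteration can be carried out without looking at the matrix to choose a shift. The shifts $1$ and $-1$ reduce it to blocks of size $O(\log\Gamma\log n)$, in a number of sweeps within a logarithmic factor of the linear lower bound. The locality observed in [5] can then be used with a number of processors proportional to the degree. After a random perturbation of two coefficients, the same iteration leads to a rootfinder for arbitrary polynomials whose convergence is proved in floating point arithmetic.

The analysis uses only normwise backward stability, at the price of a constant factor in the number of bits. It remains open whether a componentwise stable sweep, such as the one in [17], allows the same conclusion with a deflation tolerance close to the unit roundoff.
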